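# A Switching Lemma for Polytopes, with Applications to Circuit Lower Bounds and Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove a switching lemma for intersections of halfspaces and use it to analyse depth-three circuits with majority gates at the bottom. Write $\mathsf{MAJ}$ for threshold gates with polynomially bounded integer weights, and $\mathsf{THR}$ for threshold gates with arbitrary weights.

**A Switching Lemma for Polytopes.** After a random restriction, a polynomial-size $\mathsf{AND}\circ\mathsf{MAJ}$ circuit is, with probability $1-2^{-t}$, an OR of ANDs of $\mathrm{poly}(t)$ linear equations. It then has deterministic communication complexity $\mathrm{poly}(t)$. The parameter $t$ can range from $\log n$ to $n^{\Omega(1)}$.

**Circuit Lower Bounds.** Inner product modulo 3 has no polynomial-size $\mathsf{MOD}_2\circ\mathsf{AND}\circ\mathsf{MAJ}$ circuits, and inner product modulo 2 has no polynomial-size $\mathsf{THR}\circ\mathsf{AND}\circ\mathsf{MAJ}$ circuits. In both cases, $2^{n^{\Omega(1)}}$ polynomial-size $\mathsf{AND}\circ\mathsf{MAJ}$ subcircuits are necessary.

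**Learning and Natural Proofs.** For every prime $p$, polynomial-size $\mathsf{MOD}_p\circ\mathsf{AND}\circ\mathsf{MAJ}$ circuits can be learned under the uniform distribution with membership queries in time $2^{n-n^{\Omega(1)}}$. There are $\mathsf P$-natural properties against both circuit classes.

## 1 Introduction

What does a random restriction do to a system of linear inequalities? When the inequalities are clauses, Håstad's switching lemma [Hås86] gives the answer: the system becomes a shallow decision tree. The failure probability is exponentially small, so one restriction simplifies all the subcircuits of a large circuit.

For general inequalities this is false. If each variable stays free with probability $\delta\ge 1/n$, a single majority gate survives with probability at least about $\sqrt\delta$. This is too large for a union bound over polynomially many gates, and several depth-three classes with majority gates at the bottom have long resisted explicit lower bounds.

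Oliveira and Santhanam [OS17] showed that non-trivial learning algorithms for a circuit class imply lower bounds for $\mathsf{BPE}$ against that class, with no loss in depth. They asked whether this approach can succeed on concrete classes, and named $\mathsf{MOD}_2\circ\mathsf{AND}\circ\mathsf{THR}$ and $\mathsf{AND}\circ\mathsf{OR}\circ\mathsf{MAJ}$ as targets. A learner has to tell the circuits apart from random functions, so the question asks for a structural weakness of these circuits.

We find such a weakness when the bottom weights are polynomial. Many inequalities of a system may survive a restriction. However, if the system is still satisfiable, then the exact values of a few of its linear forms and variables certify all the inequalities at once.

**Lemma 1 (Switching Lemma for Polytopes, Informal Version).** *Let $P$ be an intersection of polynomially many halfspaces with polynomial weights. Leave each variable free with probability $n^{-0.99}$ and fix the others at random. With probability $1-2^{-t}$, the restricted function is an OR of ANDs of $\mathrm{poly}(t)$ linear equations, and has deterministic communication complexity $\mathrm{poly}(t)$.*

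The representation is correct on every point of the subcube. This is what allows a parity gate or an arbitrary threshold gate on top: the lower bound methods for those gates are rank and sign-rank, and they do not tolerate errors.

### 1.1 Summary of Results

**Lower Bounds for Explicit Functions.** Let $\mathrm{IP}_q(x,y)=1$ if and only if $\sum_i x_iy_i\equiv0\pmod q$.

**Theorem 1 (Circuit Lower Bounds, Informal Version).** *Let $p\ne q$ be primes.*

1. *Computing $\mathrm{IP}_q$ as a $\mathsf{MOD}_p$ of polynomial-size $\mathsf{AND}\circ\mathsf{MAJ}$ circuits requires $2^{n^{\Omega(1)}}$ such circuits.*
2. *The same holds for computing $\mathrm{IP}_2$ as a threshold, with arbitrary real weights, of such circuits.*
3. *If the bottom gates are unweighted, related explicit functions require total size $2^{n^{\Omega(1)}}$, with no assumption on the fan-in of the AND gates.*

The second item covers $\mathsf{MAJ}\circ\mathsf{AND}\circ\mathsf{MAJ}$ and $\mathsf{AND}\circ\mathsf{OR}\circ\mathsf{MAJ}$. It also covers neural networks with one hidden layer of polynomial-weight maxout units and a linear classifier on top, since a maximum of integer affine forms is a linear combination of the indicators of its sublevel sets.

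**Learning Algorithms and Natural Proofs.** The same structure gives an algorithm of the kind sought in [OS17].

**Theorem 2 (Learning and Natural Proofs, Informal Version).** *Polynomial-size $\mathsf{MOD}_p\circ\mathsf{AND}\circ\mathsf{MAJ}$ circuits are learnable to error $1/n$ in time $2^{n-n^{\Omega(1)}}$. There are $\mathsf P$-natural properties against all the circuits in Theorem 1.*

**Remark.** These results answer the question about $\mathsf{MOD}_2\circ\mathsf{AND}\circ\mathsf{THR}$ for polynomially bounded weights. We do not settle the case of exponentially large bottom weights.

### 1.2 Related Work

#### 1.2.1 Circuits with Threshold Gates at the Bottom

At depth two, exponential lower bounds are known for $\mathsf{MAJ}\circ\mathsf{MAJ}$ [HMP+93], $\mathsf{THR}\circ\mathsf{MAJ}$ [For02, FKL+01] and $\mathsf{MOD}_p\circ\mathsf{MAJ}$ (cf. [KW95]). They rely on the low communication complexity of a bottom gate. Lemma 1 makes the same methods apply one layer higher.

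As recounted in [Wil14], the lack of lower bounds was noted by Regan [Reg97] for $\mathsf{MOD}_2\circ\mathsf{AND}\circ\mathsf{THR}$, and by Hansen and Podolskii [HP15] for $\mathsf{AND}\circ\mathsf{OR}\circ\mathsf{MAJ}$. Williams [Wil14] proved $\mathsf{NEXP}\not\subseteq\mathsf{ACC}^0\circ\mathsf{THR}$, and Murray and Williams [MW18] improved this to nondeterministic quasi-polynomial time. Those proofs provide neither an explicit function nor a natural property. For functions in $\mathsf P$, fixed-polynomial bounds are known for depth-three majority circuits [KW16]. We know of no published superpolynomial lower bound for a function in $\mathsf{NP}$ against either class in Theorem 1.

The recent correlation bounds for polynomials [CHL+26] apply below degree $\sqrt n$, which is the degree needed to approximate one majority gate.

#### 1.2.2 Restrictions of Halfspaces and Polytopes

Random restrictions of a single halfspace are analysed in [KW16, CSS18]. For intersections of halfspaces, the closest results are Nazarov's bound on Gaussian surface area (see [KOS08]), Kane's bound on average sensitivity [Kan14], and the Littlewood–Offord theorem for polytopes of O'Donnell, Servedio and Tan [OST19]. These bound the probability of being near *some* facet, which can be as large as $n^{-1/2}$. We bound the probability of being near *many essentially different* facets, and this is exponentially small.

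#### 1.2.3 Learning with Non-Trivial Savings

Servedio and Tan [ST17] obtain non-trivial learners by learning separately on the subcubes of a restriction; see also [CFPS26]. Our learner follows this plan.

### 1.3 Main Techniques

#### 1.3.1 Overview

**Moving Away from a Corner.** Nazarov's argument uses the disjointness of the regions lying beyond different facets. We prove a higher-order version on the Boolean cube, using exponentially tilted noise (Lemma 2).

**Encoding Arguments.** Inequalities dominated by a few large coefficients behave like clauses. We treat them in the manner of Razborov's proof of the switching lemma [Raz95, Bea94] and of the satisfiability coding lemma [PPZ99] (Lemmas 4 and 5).

**Heads and Tails.** As in the critical-index method [Ser07], we separate the largest coefficients of a form from the rest.

**Popular Coordinates.** We set aside every coordinate that is large in many forms. Any other coordinate then selects a much smaller subsystem. This step is modelled on the container method [BMS15].

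#### 1.3.2 Sketch of Proofs

**Lemma 1.** At a point of the polytope, only the nearly tight inequalities need a certificate. Call a form *flat* if its tail has no large entry, and *steep* otherwise.

The tails of the tight flat forms lie close to the span of a few of them. Once we know the values of these few forms, we can subtract them from the others, and the tails shrink by a factor $n^{\Omega(1)}$. The tight steep forms all have a large coefficient in one small set of coordinates. They therefore belong to a few subsystems, each smaller by a factor $n^{\Omega(1)}$. The weights and the number of forms are polynomial, so the recursion has constant depth.

**Theorems 1 and 2.** One restriction simplifies all AND gates, so the restricted circuit has small rank or sign-rank. This is false for inner product and for random functions. A matrix of small rank can be learned from a few of its rows and columns.

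## 2 Preliminaries and Notation

Logarithms are in base 2, and $n$ is sufficiently large. We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix.

### 2.1 Circuits

Negations are free, so the middle layer of our circuits may contain both AND and OR gates. Size is the number of wires, where an integer weight $w$ in a bottom gate counts as $|w|$ wires. A bottom gate is *unweighted* if its weights lie in $\{0,\pm1\}$. A $\mathsf{MOD}_p$ gate computes any Boolean function of a weighted sum of its inputs modulo $p$.

### 2.2 Forms and Restrictions

In Sections 3 and 4, inputs lie in $\{\pm1\}^n$. A *form* is a function $\ell(x)=\langle a,x\rangle-\theta$, and $a$ is its *coefficient vector*. A *system* $\mathcal F$ is a finite list of forms, and
$$P(\mathcal F)=\{x\in\{\pm1\}^n:\ \ell(x)\le0\text{ for all }\ell\in\mathcal F\}.$$
We write $x^I$ for $x$ with the coordinates in $I$ flipped. A tuple of vectors is *$\eta$-separated* if every combination of them with coefficients in $\{0,\pm1\}$, not all zero, has norm at least $\eta$. This holds whenever each vector has distance at least $\eta$ from the span of the preceding ones.

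A restriction $\rho\sim\mathcal R_\delta$ leaves each variable free with probability $\delta$ and otherwise fixes it uniformly. Its subcube is $C(\rho)$. An *extension* of $\rho$ fixes zero or more additional variables. In particular, every point of $C(\rho)$ is an extension.

### 2.3 Standard Results

Besides Chernoff–Hoeffding bounds, we use the following.

**Fact 1 ([Hås86]; see [Bea94]).** *There is an absolute constant $A$ such that, under $\mathcal R_\delta$, a CNF of width $w$ has decision-tree depth at least $d$ with probability at most $(A\delta w)^d$.*

**Fact 2 ([AUY83]).** *Suppose that the zeros and the ones of a Boolean matrix can be covered by $2^{c_0}$ and $2^{c_1}$ monochromatic rectangles, where $c_0,c_1\ge1$. Then its deterministic communication complexity is $O(c_0c_1)$.*

A matrix of communication complexity $c$ has rank at most $2^c$ over every field. The *sign-rank* of a $\pm1$ matrix is the least rank of a real matrix with the same signs.

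**Fact 3 ([For02]).** *An $N\times N$ matrix $M$ with entries $\pm1$ has sign-rank at least $N/\|M\|$. In particular, $\mathrm{IP}_2$ on $r$ pairs has sign-rank at least $2^{r/2}$.*

## 3 Tight Inequalities at a Random Point

### 3.1 Forms with Small Coefficients

**Lemma 2 (Corners are rare).** *Let $0<\eta\le1$ and $\tau\le\eta^4/(2t)^7$. Let $\mathcal F$ consist of at most $2^t$ forms whose coefficient vectors satisfy $\|a\|\le1$ and $\|a\|_\infty\le\tau$. Call $x\in P(\mathcal F)$ a corner if there are $t$ forms with $\ell(x)\ge-\tau$ whose coefficient vectors are $\eta$-separated. A uniformly random $x$ is a corner with probability $O(2^{-t})$.*

*Proof.* All implied constants are absolute. We may assume that $t$ is large and that $P=P(\mathcal F)$ is nonempty. Put
$$\alpha=16t^3/\eta^2,\qquad \gamma=1/(2\alpha t^2).$$
Let $K(x,y)$ be the probability of obtaining $y$ from $x$ by flipping each coordinate independently with probability $\gamma$. Let $\beta(y)=\sum_{x\in P}K(y,x)$. Since $K$ is symmetric,
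$$\sum_{x\in P}\ \sum_y\frac{K(x,y)}{\beta(y)}=2^n.\tag{1}$$

Call $x$ *typical* if $|\langle a,x\rangle|\le2\sqrt t$ for every coefficient vector $a$ in $\mathcal F$. The fraction of atypical points is at most $2^t\cdot2e^{-2t}=O(2^{-t})$. It therefore suffices to show that each typical corner contributes $\Omega(2^t)$ to (1).

Fix a typical corner $x$, witnessed by vectors $a_1,\dots,a_t$. Every $z=\sum_jc_ja_j$ with all $|c_j|\le\alpha$ satisfies
$$\|z\|_\infty\le\alpha t\tau\le1,\qquad \gamma\|z\|\le1,\qquad \gamma|\langle z,x\rangle|\le1,\qquad \gamma\sum_i|z_i|^3\le\gamma\alpha^3t^3\tau\le1.$$
For any point $y$, define
$$M(y,z)=\sum_{y'}K(y,y')e^{\langle z,y'-y\rangle}=\prod_i\bigl(1+\gamma(e^{-2z_iy_i}-1)\bigr).$$
For $|u|\le2$ we have $\ln(1+\gamma(e^u-1))=\gamma u+\gamma(1-\gamma)u^2/2+O(\gamma|u|^3)$. Hence, for $z$ as above,
$$\ln M(y,z)=-2\gamma\langle z,y\rangle+2\gamma\|z\|^2+O(1),\qquad \ln M(x,z)=2\gamma\|z\|^2+O(1).\tag{2}$$

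For $J\subseteq[t]$, let $z_J=\alpha\sum_{j\in J}a_j$ and $\tilde z_J=(1-2\gamma)z_J$. Define the probability distribution
$$K_J(y)=K(x,y)\,e^{\langle\tilde z_J,\,y-x\rangle}/M(x,\tilde z_J).$$

The witnessing forms are at least $-\tau$ at $x$ and at most $0$ on $P$. Thus $\langle z_J,y'-x\rangle\le\alpha t\tau\le1$ for every $y'\in P$. Using (2), for every $y$,
$$\begin{aligned}
\beta(y)&\le\sum_{y'}K(y,y')e^{1-\langle z_J,y'-x\rangle}
=e^{1-\langle z_J,y-x\rangle}M(y,-z_J)\\
&=\exp\bigl(-\langle\tilde z_J,y-x\rangle+2\gamma\|z_J\|^2+O(1)\bigr)
=O\bigl(K(x,y)/K_J(y)\bigr).
\end{aligned}$$
The last step uses $\gamma(\|z_J\|^2-\|\tilde z_J\|^2)\le4\gamma^2\|z_J\|^2\le4$. So the contribution of $x$ to (1) is $\Omega\bigl(\sum_y\max_JK_J(y)\bigr)$.

It remains to check that the distributions $K_J$ are nearly disjoint. For $J\ne J'$, separation gives $\gamma\|\tilde z_J-\tilde z_{J'}\|^2\ge\gamma\alpha^2\eta^2/2=4t$. By (2),
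$$\sum_y\sqrt{K_J(y)K_{J'}(y)}=\frac{M(x,(\tilde z_J+\tilde z_{J'})/2)}{\sqrt{M(x,\tilde z_J)M(x,\tilde z_{J'})}}=e^{-\gamma\|\tilde z_J-\tilde z_{J'}\|^2/2+O(1)}=O(e^{-2t}).$$
The maximum of nonnegative numbers is at least their sum minus the sum of their pairwise minima. Therefore $\sum_y\max_JK_J(y)\ge2^t-O(4^te^{-2t})=\Omega(2^t)$. ∎

We next allow each form to have a few arbitrary coefficients.

**Lemma 3 (Corners are rare, with heads).** *Let $0<\eta\le1$, $\tau\le\eta^4/(20t)^{11}$ and $U\subseteq[n]$. Let $\mathcal F$ have at most $2^t$ forms. Give each form a head, which is a set of at most $50t$ coordinates. Define its tail by setting its coefficients on $U$ and on its head to zero. Suppose that every tail has norm at most $1$ and entries of magnitude at most $\tau$.*

*Then with probability $O(2^{-t})$, a random $x$ lies in $P(\mathcal F)$ and has $t$ forms with $\ell(x)\ge-\tau$ whose tails are $\eta$-separated.*

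*Proof.* Fix such an $x$ and its $t$ forms. Include each coordinate outside $U$ in a set $R$ independently with probability $1/(200t^2)$. With probability at least $3/4$, the set $R$ avoids the $t$ heads.

A nontrivial $\{0,\pm1\}$-combination of the $t$ tails has norm at least $\eta$ and entries of magnitude at most $t\tau$. By the Chernoff bound, its restriction to $R$ has norm below $\eta/(20t)$ with probability at most $\exp(-\eta^2/(1600t^4\tau^2))\le e^{-10t}$. There are fewer than $3^t$ combinations. So with probability at least $1/2$, the set $R$ avoids the heads and the restricted tails are $\eta/(20t)$-separated.

In that event, $x_R$ is a corner of the system obtained by keeping the forms whose heads avoid $R$ and substituting the values of $x$ outside $R$. This system does not depend on $x_R$. Apply Lemma 2 with $\eta/(20t)$ in place of $\eta$, and average over $R$ and the values outside $R$. ∎

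### 3.2 Forms with Large Coefficients

**Lemma 4 (Few coordinates are sensitive).** *Let $U\subseteq[n]$ and $h\ge1$. Suppose that every $\ell\in\mathcal F$ has a scale $b(\ell)>0$ for which*
$$H^+(\ell)=\{i\notin U:\ |a_i|\ge b(\ell)/(4t)\}$$
*has at most $h$ elements. Call $i\notin U$ sensitive at $x$ if $\ell(x^{\{i\}})\ge b(\ell)$ for some $\ell\in\mathcal F$. With probability at most $2^{-t}$, a random $x$ lies in $P(\mathcal F)$ and has at least $4t^2h$ sensitive coordinates.*

*Proof.* For such an $x$, choose $N=4t^2h$ sensitive coordinates $i$, each with a witnessing form $\ell_i$. Call a $t$-subset $I$ of them *good* if $i'\notin H^+(\ell_i)$ for all distinct $i,i'\in I$. A random $t$-subset fails to be good with probability at most $t(t-1)h/(N-1)\le1/2$.

Let $I$ be good, let $\emptyset\ne I'\subseteq I$, and let $y=x^{I'}$. Flipping a coordinate outside $U\cup H^+(\ell)$ changes $\ell$ by less than $b(\ell)/(2t)$. This has two consequences.

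- For each $i\in I'$, we have $\ell_i(y)>b(\ell_i)/2$.
- If any form $\ell$ satisfies $\ell(y)>b(\ell)/2$, then $H^+(\ell)$ meets $I'$, because $\ell(x)\le0$.

We can thus recover $(x,I)$ from $x^I$ and $t$ numbers in $[h]$. At each step, find the first form $\ell$ exceeding $b(\ell)/2$, read the position in $H^+(\ell)$ of a flipped coordinate, and flip it back. The probability in question is therefore at most $2h^t/\binom Nt\le2(4t)^{-t}\le2^{-t}$. ∎

## 4 The Switching Lemma

**Theorem 3 (Switching Lemma for Polytopes).** *For every integer $k\ge1$ there is a constant $C$ such that the following holds for all large $n$ and all integers $t$ with $\log n\le t\le n^{1/C}$. Let $P\subseteq\{\pm1\}^n$ be defined by $s$ inequalities $\langle w_j,x\rangle\le\theta_j$, with $w_j\in\mathbb Z^n$. Assume one of the following:*

- *(a) $s\le n^k$, and $\|w_j\|_\infty\le n^k$ for all $j$;*
- *(b) $s\le2^t$, and $\|w_j\|_\infty\le1$ for all $j$.*

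*Let $\delta=n^{-0.99}$. With probability at least $1-2^{-t}$ over $\rho\sim\mathcal R_\delta$:*

1. *$P\cap C(\rho)$ is a union of sets, each cut out of $C(\rho)$ by at most $t^C$ equations of the form $\langle w_j,x\rangle=v$ or $x_i=v$.*
2. *Under every partition of the free variables, membership in $P\cap C(\rho)$ has deterministic communication complexity at most $t^C$.*

We may assume that the $\theta_j$ are integers. Throughout this section,
$$\kappa=n^{1/50},\qquad \delta_0=\kappa/n=\kappa^{-49}.$$
A *$c$-slice* is a set defined by at most $c$ equations $\langle w_j,x\rangle=v_j$. A subset of $C(\rho)$ is *$c$-simple* if it is a union of at most $2^c$ sets, each cut out of $C(\rho)$ by a $c$-slice and a CNF of width at most $c$. The intersection of a $c$-simple set and a $c'$-simple set is $(c+c')$-simple. So is a union of $2^{c'}$ sets that are $c$-simple.

Most of the proof shows that $P$ becomes $\mathrm{poly}(t)$-simple under $\mathcal R_{\delta_0}$.

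### 4.1 From Points to Subcubes

Section 3 concerns a random point, but we need a statement about all points of a random subcube. The subcube has far more than $2^t$ points, so a union bound is not available. We use the following lemma instead.

**Lemma 5 (Extensions).** *Let $\delta\le1/3$ and let $\mathcal A$ be a set of restrictions. Suppose that each $\rho'\in\mathcal A$ has a set $E(\rho')$ of at most $1/\delta$ coordinates, such that freeing any one coordinate outside $E(\rho')$ yields a member of $\mathcal A$. Then, for $\rho\sim\mathcal R_\delta$,*
$$\Pr[\rho\text{ has an extension in }\mathcal A]\le e^3\Pr[\rho\in\mathcal A].$$

*Proof.* Among the extensions $\rho'\in\mathcal A$ of $\rho$, choose one whose set $T$ of newly fixed variables is minimal. Then $T\subseteq E(\rho')$. The pair $(\rho',T)$ determines $\rho$, and $\Pr[\rho]=\Pr[\rho']\,(2\delta/(1-\delta))^{|T|}$. For a fixed $\rho'$, the sum of these factors over $T$ is at most $(1+2\delta/(1-\delta))^{1/\delta}\le e^3$. ∎

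### 4.2 Polynomial Weights

Assume (a), and put $\eta=1/\kappa$, $\tau=\kappa^{-5}$ and $m_0=100k+52$.

Given $U\subseteq[n]$ and $t$, the *head* of a form consists of the $50t$ coordinates outside $U$ whose coefficients have the largest magnitude. Its *tail* is defined as in Lemma 3, and $\nu(\ell)$ is the norm of the tail. Enlarging $U$ or $t$ cannot increase $\nu(\ell)$.

For $0\le m\le m_0$, call $(\mathcal F,U)$ an *$(m,t)$-system* if:

- $|\mathcal F|\le n^k$, and each coefficient vector lies in the real span of at most $t$ of the $w_j$;
- $|U|\le(m_0-m)\kappa^{22}$;
- for some integers $u,v\ge0$ with $u+v\le m$, we have $|\mathcal F|<\kappa^u$, and $\nu(\ell)\le\kappa^v/(3\sqrt n)$ for all $\ell\in\mathcal F$.

The inequalities defining $P$, with $U=\emptyset$, form an $(m_0,t)$-system: take $u=50k+1$ and $v=50k+51$.

A set $X\subseteq C(\rho)$ *represents* $\mathcal F$ if it contains $P(\mathcal F)\cap C(\rho)$ and every form of $\mathcal F$ is less than $1$ on $X$. For the original integer system, this forces $X=P\cap C(\rho)$.

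**Lemma 6 (Main induction).** *For each $m\le m_0$ there is a constant $C_m$ with the following property. Suppose that $t\ge(k+2)\log n$ and $t^{4^m}\le\kappa^{1/12}$. For every $(m,t)$-system, with probability at least $1-2^{-t/2}$ over $\rho\sim\mathcal R_{\delta_0}$, some $t^{C_m}$-simple set represents it.*

*Proof.* The empty system is represented by $C(\rho)$, which covers $m=0$. Let $\mathcal F$ be nonempty, and note that $|\mathcal F|\le2^t$. Steps 1–3 below do not depend on $\rho$.

**Step 1: Three kinds of forms.** A form is *finished* if $\nu(\ell)\le1/(3\sqrt n)$. An unfinished form is *flat* if all its tail entries have magnitude at most $\tau\nu(\ell)$, and *steep* otherwise.

For a steep form, let $b_j=\tau\nu(\ell)/(4t)^j$, and let $N_j$ count the coordinates $i\notin U$ with $|a_i|\ge b_j$. Then $N_0>50t$. Take the least $j\ge0$ with $N_{j+1}\le(4t)^4N_j$. For this $j$,
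$$50t\,(4t)^{4j}\le N_j\le50t+\tau^{-2}(4t)^{2j}\le50t\,\tau^{-2}(4t)^{2j},$$
so $(4t)^j\le1/\tau$. Set $b(\ell)=b_j$ and $H(\ell)=\{i\notin U:|a_i|\ge b(\ell)\}$. With $H^+(\ell)$ as in Lemma 4, we obtain
$$b(\ell)\ge\tau^2\nu(\ell),\qquad 50t<|H(\ell)|\le2\kappa^{20},\qquad |H^+(\ell)|\le(4t)^4|H(\ell)|.\tag{3}$$
The *class* of a steep form is the power of two $d$ with $d\le|H(\ell)|<2d$. There are at most $t$ classes.

**Step 2: Removing popular coordinates.** While some $i\notin U$ lies in $H(\ell)$ for more than $|\mathcal F|/\kappa$ steep forms, add $i$ to $U$ and recompute heads, tails and Step 1.

Each such addition multiplies $\nu(\ell)^2$ by at most $1-\tau^4$ for every steep form with $i\in H(\ell)$. Indeed, if $i$ was in the tail, then the tail loses an entry of magnitude at least $\tau^2\nu(\ell)$. If $i$ was in the head, then the largest tail entry moves to the head.

Since $\nu(\ell)\le n^{O(1)}$, this happens to a given form $O(\tau^{-4}\log n)$ times before it is finished. Hence $O(\kappa^{21}\log n)\le\kappa^{22}$ coordinates are added in total. From now on, $U$ denotes the enlarged set.

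**Step 3: Subsystems.** We define two kinds of $(m-1,t^4)$-systems, both with the set $U$. Empty subsystems can be ignored.

For $i\notin U$, let $\mathcal F_i$ consist of the steep forms with $i\in H(\ell)$. By Step 2, $|\mathcal F_i|\le|\mathcal F|/\kappa$, so $u$ decreases by one.

Next, let $L=(\ell_1,\dots,\ell_r)$ be a tuple of $r<t$ flat forms. Let $\mathcal F_L$ consist of the flat forms $\ell$ for which there are reals $c_1,\dots,c_r$ with
$$\Bigl\|\operatorname{tail}(\ell)-\sum_jc_j\operatorname{tail}(\ell_j)\Bigr\|\le\eta\,\nu(\ell).$$
Fix such reals for each $\ell\in\mathcal F_L$. The coefficient vectors of $L$ lie in the span of at most $t^2$ of the original vectors. The values of the corresponding inner products partition the cube into at most $(2n^{k+1}+1)^{t^2}\le2^{t^3}$ slices $D$. On each slice, every $\ell_j$ has a constant value $\ell_j(D)$. Define
$$\mathcal F_{L,D}=\Bigl\{\ell-\sum_jc_j\bigl(\ell_j-\ell_j(D)\bigr):\ \ell\in\mathcal F_L\Bigr\}.$$

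Each new form agrees on $D$ with the form it came from. Its coefficient vector lies in the span of at most $t^2$ original vectors. It has norm at most $\nu(\ell)/\kappa$ outside $U$ and the at most $50t^2$ coordinates in the heads of $\ell,\ell_1,\dots,\ell_r$. So with parameter $t^4$, the integer $v$ decreases by one.

There are $2^{O(t^3)}$ subsystems in all. By induction, except with probability $2^{O(t^3)-t^4/2}$, they are all represented by $t^{4C_{m-1}}$-simple sets, which we denote $X_i$ and $X_{L,D}$.

**Step 4: Typical restrictions.** Let $E(\ell)$ consist of $U$, the head of $\ell$, and the coordinates with $|a_i|>\kappa^{-12}\nu(\ell)$. Then $|E(\ell)|\le2\kappa^{24}$, and $H(\ell)\subseteq E(\ell)$ for steep forms. Except with probability $O(2^{-t})$, the following hold.

- (R1) At most $2\kappa$ variables are free.
- (R2) Each $E(\ell)$ contains at most $t$ free variables.
- (R3) For each steep $\ell$, at least $|H(\ell)|/4$ coordinates $i\in H(\ell)$ are fixed so that $a_ix_i<0$.

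The three failure probabilities are at most $e^{-\kappa/3}$, $2^t(2\kappa^{24}\delta_0)^t$ and $2^te^{-4t}$, respectively.

Put $\lambda=4\kappa^{-11}$. Under (R1), changing free variables outside $E(\ell)$ changes $\ell$ by at most $\lambda\nu(\ell)$. Call an unfinished form *tight* at $x$ if $\ell(x)\ge-\lambda\nu(\ell)$.

**Step 5: Excluding patterns.** We consider two kinds of patterns.

- A *flat pattern* is a tuple of $t$ flat forms whose normalized tails $\operatorname{tail}(\ell)/\nu(\ell)$ are $\eta$-separated.
- A *class-$d$ pattern* consists of $2048t^6d$ distinct coordinates $i$, each with a steep form $\ell_i$ of class $d$ such that $i\in H(\ell_i)$. It prescribes for $x_i$ the sign opposite to its coefficient in $\ell_i$.

For a pattern $W$, let $E(W)$ be the union of the sets $E(\ell)$ over its forms. By (3) and $t\le\kappa^{1/12}$, we have $|E(W)|\le\kappa^{45}\le1/\delta_0$.

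Say that $W$ *holds* in a restriction if the restriction fixes all of $E(W)$, respects the prescribed signs, and each form of $W$ is tight somewhere in its subcube. Call a restriction *feasible* if each form of $\mathcal F$ is nonpositive somewhere in its subcube. Let $\mathcal A$ be the set of feasible restrictions in which some pattern holds. If $W$ holds in $\rho'\in\mathcal A$, then freeing a coordinate outside $E(W)$ preserves both properties. So Lemma 5 applies to $\mathcal A$.

We now bound $\Pr[\rho\in\mathcal A]$. Generate $\rho$ from its set $S$ of free variables and an independent uniform point $x$. Fix $S$ with $|S|\le2\kappa$, and consider the system of shifted forms
$$\ell'=\ell-\lambda\nu(\ell)\qquad(\ell\text{ unfinished},\ E(\ell)\cap S=\emptyset).$$
This system does not depend on $x$. If $\rho\in\mathcal A$, then all these forms are nonpositive at $x$. The forms of the pattern occur among them and satisfy
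$$\ell'(x)\ge-3\lambda\nu(\ell)\ge-\tau^2\nu(\ell).$$

For flat patterns, apply Lemma 3 to the forms $\ell'/\nu(\ell)$ with $\ell$ flat. Its hypothesis holds because $(20t)^{11}\le\kappa$, and it gives probability $O(2^{-t})$.

For a class-$d$ pattern, flipping $i$ increases $\ell_i'$ by at least $2b(\ell_i)$. By (3), the result is at least $b(\ell_i)$, so $i$ is sensitive. Apply Lemma 4 to the shifted forms of class $d$, with $h=512t^4d$. This gives probability at most $2^{-t}$.

Thus $\Pr[\rho\in\mathcal A]=O(t2^{-t})$. A point of $P(\mathcal F)$ at which a pattern holds is itself a member of $\mathcal A$. By Lemma 5, except with probability $O(t2^{-t})$:

- (R4) No pattern holds at any point of $P(\mathcal F)\cap C(\rho)$.

The failure probabilities in Steps 3–5 sum to at most $2^{-t/2}$. Fix a restriction $\rho$ for which no failure occurs.

**Step 6: Covering the tight forms.** Let $x\in P(\mathcal F)\cap C(\rho)$.

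Greedily choose tight flat forms, each with normalized tail at distance more than $\eta$ from the span of the earlier tails. By (R4), the process stops with a tuple $L$ of fewer than $t$ forms. Every tight flat form then lies in $\mathcal F_L$.

For a class $d$, let $Z_d$ be the set of coordinates $i$ such that $i\in H(\ell)$ and $a_ix_i<0$ for some tight form $\ell$ of class $d$. By (R4), $|Z_d|<2048t^6d$. By (R3), each tight form of class $d$ has $|H(\ell)\cap Z_d|\ge d/4$. There are at most $2^t$ such forms, so with positive probability $8192t^7$ random elements of $Z_d$ meet all their sets $H(\ell)$. Combining the classes gives a set $I$ of at most $8192t^8$ coordinates such that every tight steep form lies in $\bigcup_{i\in I}\mathcal F_i$.

**Step 7: The representation.** Call a form $\ell$ *safe* at $x\in C(\rho)$ if $\ell(y)\le0$ for every $y\in C(\rho)$ that agrees with $x$ on $E(\ell)$. By (R1), an unfinished form that is not tight at $x$ is safe at $x$.

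For a tuple $L$ as in Step 3 and a set $I$ of at most $8192t^8$ coordinates outside $U$, let $\Phi_{I,L}$ be the set of $x\in C(\rho)$ such that:

- every finished form satisfies $\ell(x)-\langle\operatorname{tail}(\ell),x\rangle\le1/3$;
- every unfinished form outside $\mathcal F_L\cup\bigcup_{i\in I}\mathcal F_i$ is safe at $x$.

Each condition depends only on the free variables in one set $E(\ell)$. By (R2), $\Phi_{I,L}$ is defined by a CNF of width at most $t$. Put
$$X=\bigcup_{I,L,D}\Bigl(D\cap\Phi_{I,L}\cap X_{L,D}\cap\bigcap_{i\in I}X_i\Bigr).$$

For a finished form, $|\langle\operatorname{tail}(\ell),x\rangle|\le1/3$ everywhere. Together with Step 6, this shows that $X$ contains $P(\mathcal F)\cap C(\rho)$.

Conversely, consider a point in one term of the union. Finished forms are at most $2/3$ there, and safe forms are at most $0$. Forms in $\mathcal F_i$ with $i\in I$ are less than $1$ by the choice of $X_i$. Forms in $\mathcal F_L$ are less than $1$ because they agree on $D$ with forms of $\mathcal F_{L,D}$. So $X$ represents $\mathcal F$.

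Finally, $X$ is a union of $2^{O(t^9)}$ terms, each an intersection of $O(t^8)$ simple sets. We may take $C_m=4C_{m-1}+10$. ∎

### 4.3 Unweighted Gates

**Lemma 7.** *Assume (b), with $\log n\le t\le n^{0.001}$. With probability $1-O(2^{-t})$ over $\rho\sim\mathcal R_{\delta_0}$, the set $P\cap C(\rho)$ is $t^3$-simple.*

*Proof.* We may assume that at most $2\kappa$ variables are free and that $P\cap C(\rho)\ne\emptyset$. Each $\ell_j=\langle w_j,\cdot\rangle-\theta_j$ varies by at most $4\kappa$ on $C(\rho)$. Call $\ell_j$ *active* if it is positive somewhere on $C(\rho)$. Throughout $C(\rho)$, all forms $(\ell_j-4\kappa)/\sqrt n$ are nonpositive, and the active ones are at least $-8\kappa/\sqrt n\ge-n^{-0.45}$.

Apply Lemma 2 to these forms, with $\tau=n^{-0.45}$ and $\eta=n^{-0.1}$. Except with probability $O(2^{-t})$, a greedy choice gives a tuple $L$ of fewer than $t$ of the vectors whose span is within distance $n^{0.4}$ of every active $w_j$.

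Consider any pair $(j,L)$ for which the component of $w_j$ orthogonal to $L$ has norm at most $n^{0.4}$. This component has at most $36n^{0.84}$ entries of magnitude above $1/(6\kappa)$. There are at most $2^{3t^2}$ pairs. So except with probability $2^{3t^2}(36n^{-0.14})^{t^2}$, each pair has at most $t^2$ free coordinates of this kind.

Now fix the inner products with the vectors in $L$. If two points of this slice of $C(\rho)$ agree on those $t^2$ coordinates, their values of $\langle w_j,\cdot\rangle$ differ by at most $2/3$. The values are integers, so they are equal. Hence $P$ is a CNF of width $t^2$ on each of the at most $(2n+1)^t$ slices. ∎

### 4.4 Proof of Theorem 3

Apply Lemma 6 in case (a), or Lemma 7 in case (b), with $t^2$ in place of $t$. For large enough $C$ their hypotheses hold. With probability at least $1-2^{-t-1}$, the set $P$ becomes $c$-simple under $\mathcal R_{\delta_0}$, where $c=t^{O(1)}\le\kappa^{1/4}$.

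Restrict again at rate $\kappa^{-1/2}$, so that the total rate is $n^{-0.99}$. By Fact 1 and a union bound, except with probability $2^{-t-1}$, all of the at most $2^c$ CNFs become decision trees of depth at most $c+t$. This proves the first conclusion, with $2c+t$ equations.

There are $2^{O((c+t)t)}$ possible lists of equations. Each list defines a union of $2^{O((c+t)t)}$ rectangles, obtained by specifying the partial sums of the two players. The complement of $P$ is covered by $2^{O(t)}$ rectangles, each specifying a violated inequality and its partial sums. Fact 2 now gives the second conclusion, after increasing $C$. ∎

## 5 Lower Bounds for Explicit Functions

Fix $k$ and a prime $p$, and let $C$ be as in Theorem 3.

**Lemma 8 (Restricted circuits have small rank).** *Let $\log n\le t\le n^{1/C}$. Consider a $\mathsf{MOD}_p\circ\mathsf{AND}\circ\mathsf{MAJ}$ or $\mathsf{THR}\circ\mathsf{AND}\circ\mathsf{MAJ}$ circuit with at most $2^{t/2}$ middle gates, each satisfying (a) or (b). With probability at least $1-2^{-t/2}$ over $\rho\sim\mathcal R_\delta$, where $\delta=n^{-0.99}$, the restricted circuit has $\mathbb F_p$-rank, respectively sign-rank, at most $2^{O(t^C)}$ under every partition.*

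*Proof.* By Theorem 3 and a union bound, all middle gates have rank at most $2^{t^C}$ over every field. An affine combination of them has rank at most $2^{t/2+t^C}+1$. This bounds the sign-rank for a threshold gate. The output of a $\mathsf{MOD}_p$ gate is a polynomial of degree less than $p$ in such a combination, and rank is submultiplicative under entrywise products. ∎

We need a version of inner product that survives restrictions. Let $r=\lfloor n^{0.005}\rfloor$, and split $n$ variables with values in $\{0,1\}$ into $2r$ nearly equal blocks $x^{(1)},\dots,x^{(r)},y^{(1)},\dots,y^{(r)}$. With $|\cdot|$ denoting Hamming weight, define
$$F_q(x,y)=1\iff\sum_{i=1}^r|x^{(i)}|\cdot|y^{(i)}|\equiv0\pmod q.$$

**Theorem 4 (Circuit lower bounds).** *Consider either $\mathsf{MOD}_p\circ\mathsf{AND}\circ\mathsf{MAJ}$ circuits and a prime $q\ne p$, or $\mathsf{THR}\circ\mathsf{AND}\circ\mathsf{MAJ}$ circuits and $q=2$. For every $k$ there is $\varepsilon>0$ such that, for large $n$:*

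1. *A circuit computing $F_q$ or $\mathrm{IP}_q$ on $n$ variables, with middle fan-in and bottom weights at most $n^k$, has at least $2^{n^\varepsilon}$ middle gates. In particular, neither function has polynomial-size circuits.*
2. *A circuit computing $F_q$ with unweighted bottom gates has size at least $2^{n^\varepsilon}$.*

*Proof.* Let $t=\lfloor n^{0.001/C}\rfloor$. Suppose that a circuit for $F_q$ has at most $2^{t/2}$ middle gates in the first case, or size at most $2^{t/2}$ in the second.

Under $\mathcal R_\delta$, each block has $\Omega(n^{0.005})$ free variables in expectation. So with probability $1-o(1)$, every block has at least $q$ of them. Fix a restriction with this property for which the conclusion of Lemma 8 holds. The weight of each block can still be set to $0$ or $1$ modulo $q$. Hence the restricted matrix contains $\mathrm{IP}_q$ on $r$ pairs, which must then have $\mathbb F_p$-rank or sign-rank $2^{O(n^{0.001})}$.

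For sign-rank, this contradicts Fact 3. For $\mathbb F_p$-rank, let $\omega$ be a primitive $q$-th root of unity in an extension of $\mathbb F_p$. On $r-q$ pairs, the matrix $(\omega^{\langle x,y\rangle})$ is a tensor power of the invertible matrix $\left(\begin{smallmatrix}1&1\\1&\omega\end{smallmatrix}\right)$, so it has rank $2^{r-q}$. It is also a linear combination of the $q$ indicator matrices of $\langle x,y\rangle\equiv c\pmod q$. Each of these is a submatrix of $\mathrm{IP}_q$ on $r$ pairs. That matrix therefore has rank at least $2^{r-q}/q$, a contradiction.

Finally, expanding the products shows that $F_q$ on $\lfloor\sqrt n\rfloor$ variables is obtained from $\mathrm{IP}_q$ on $n$ variables by identifying variables and substituting constants. This keeps the weights polynomial, so the first bound transfers to $\mathrm{IP}_q$ with a smaller $\varepsilon$. ∎

## 6 Learning Algorithms and Natural Proofs

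**Theorem 5 (Non-trivial learning).** *For every $k$ and every prime $p$, there is a randomized algorithm with the following guarantee. Given membership queries to a function computed by a $\mathsf{MOD}_p\circ\mathsf{AND}\circ\mathsf{MAJ}$ circuit of size $n^k$, it runs in time $O(2^{n-n^{0.01}/5})$. With probability at least $1-1/n$, it outputs a circuit with error at most $1/n$ under the uniform distribution.*

*Proof.* Let $R=2^{\mathrm{polylog}(n)}$ be the rank bound of Lemma 8 for $t=\lceil\log^2n\rceil$. Include each variable in a set $S$ with probability $n^{-0.99}$, and abort if $|S|<n^{0.01}/2$. Split $S$ evenly into row variables and column variables. Each assignment outside $S$ then gives a matrix $M$ over $\mathbb F_p$.

For each such matrix, choose $j$ uniformly from $\{1,\dots,n^3R\}$. Sample a list $X$ of $j$ rows and a list $Y$ of $j$ columns, independently and uniformly, and query them completely. By Gaussian elimination, find $G$ with $M[X,Y]\,G\,M[X,Y]=M[X,Y]$. The hypothesis outputs $1$ at $(x,y)$ exactly when
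$$M[x,Y]\;G\;M[X,y]=1.$$

Suppose that adding row $x$ and column $y$ does not increase the rank of $M[X,Y]$. Then there are vectors $\alpha,\beta$ with
$$M[x,Y]=\alpha M[X,Y],\qquad M[x,y]=\alpha M[X,y],\qquad M[X,y]=M[X,Y]\beta.$$
It follows that $M[x,Y]\,G\,M[X,y]=M[x,y]$, so the prediction is correct.

A random $(x,y)$ is distributed like the next sampled row and column. If $M$ has rank at most $R$, the rank increases at no more than $R$ steps of the sampling. The expected error on $M$ is therefore at most $n^{-3}$. The probabilities of aborting and of meeting a matrix of larger rank are $n^{-\omega(1)}$. Markov's inequality gives the stated accuracy and confidence.

The hypothesis stores the queried entries and the matrices $G$ in lookup tables. Its size and the running time are at most $2^{n-\lfloor|S|/2\rfloor}\,\mathrm{poly}(nR)$. ∎

This learner is non-trivial in the sense of [OS17], and the class is closed under projections, so their connection to lower bounds applies to it. In this case, Theorem 4 gives a stronger conclusion directly.

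**Theorem 6 (Natural proofs).** *For every $k$ and every prime $p$, there is a $\mathsf P$-natural property, in the sense of [RR97], that is useful against all circuits satisfying the hypothesis of Lemma 8 with $t=\lfloor n^{0.001/C}\rfloor$.*

*Proof.* Split the variables into two halves, and consider the restrictions that leave exactly $r=\lfloor n^{0.005}\rfloor$ variables free in each half. Accept a function if every resulting matrix has $\mathbb F_p$-rank above $2^{r/4}$ and, in $\pm1$ notation, spectral norm at most $2^{3r/4}$. There are at most $3^n$ restrictions, so this can be decided in time $2^{O(n)}$.

For a random function, each matrix fails with probability $\exp(-\Omega(2^r))$. This follows by counting low-rank matrices, and from the standard fact that a random $N\times N$ sign matrix has norm $O(\sqrt N)$ with probability $1-e^{-\Omega(N)}$. So the property has density $1-o(1)$.

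For a circuit as in the statement, Lemma 8 gives a restriction with at least $r$ free variables in each half and with rank or sign-rank $2^{O(n^{0.001})}$. Fix the surplus variables. The resulting matrix fails the rank test or, by Fact 3, the norm test. ∎

## 7 Open Problems and Further Research Directions

**• Arbitrary Bottom Weights.** Prove an explicit superpolynomial lower bound against $\mathsf{MOD}_2\circ\mathsf{AND}\circ\mathsf{THR}$ with unrestricted weights. A single such halfspace can have exponential rank, so the argument of Section 5 would need to change. Does this class contain pseudorandom functions?

**• Exponentially Many Inequalities.** Does Theorem 3 hold for $2^t$ inequalities with polynomial weights? Our recursion has depth about $\log s/\log n$ because of the steep forms. Avoiding this would give exponential bounds on total size in the first part of Theorem 4.

**• Deeper Circuits.** Can the lower bounds be extended to $\mathsf{AC}^0\circ\mathsf{MAJ}$? Theorem 3 cannot simply be iterated. An AND of ORs of two halfspaces can define any binary linear code, and codes can retain large communication complexity under restrictions.
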